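\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\Tl}[1]{\mathbf T_2^{\log}(#1)}

\title[Talagrand's inequality for mixing SPDEs]{Talagrand's transportation inequality, up to a logarithm, for invariant measures of mixing SPDEs with locally monotone drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}
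We consider dissipative SPDEs with a subcritical locally monotone drift and a bounded Lipschitz noise coefficient. We prove that every exponentially mixing invariant measure satisfies Talagrand's quadratic transportation inequality up to a power of the logarithm of the entropy. No non-degeneracy, reversibility or smallness is assumed. The theorem applies, in the enstrophy norm, to the $2$-D Navier--Stokes equation on the torus at every viscosity, under the four-mode forcing of Hairer and Mattingly. It gives Gaussian concentration for $n$ independent samples with a variance polylogarithmic in $n$. For the no-slip boundary condition with additive $H^1$-valued noise, we show that exponential mixing implies the same inequality in a negative Sobolev norm. An example shows that the logarithm cannot be removed from the general theorem.

\vskip0.3cm
\noindent{\bf Keywords} Transportation inequality, Invariant measure, Locally monotone, Exponential mixing, Navier--Stokes equation.

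\vskip0.3cm
\noindent{\bf Mathematics Subject Classification (2020)} 60E15; 60H15; 37L40.

\section{Introduction}

A Gaussian moment is enough for a probability measure $\mu$ on a metric space $(E,d)$ to have normal concentration. Statistical applications usually ask for more: concentration of the products $\mu^{\otimes n}$ in the $\ell^2$ product metric, with little or no dependence on $n$. This property is governed by the relation between the Wasserstein distance and the relative entropy,
\[
W_p(\nu,\mu)=\inf_\pi\Big(\int d(x,y)^p\,d\pi\Big)^{1/p},\qquad
\HH(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu .
\]
Here $\pi$ runs over the couplings of $\nu$ and $\mu$, and $\HH(\nu|\mu)=\infty$ unless $\nu\ll\mu$. One writes $\mu\in\mathbf T_p$ if $W_p^2(\nu,\mu)\le C\HH(\nu|\mu)$ for all $\nu$. The property $\mathbf T_1$ is equivalent to a Gaussian moment \cite{DGW}. Talagrand's inequality $\mathbf T_2$ \cite{Tal} is equivalent to dimension-free normal concentration \cite{Goz}. For the quadratic cost, $\mathbf T_1$ gives only the bound of Bolley and Villani \cite{BV},
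\begin{equation}\label{BV}
W_2^2(\nu,\mu)\le C\big(\HH+\HH^{1/2}\big),\qquad \HH=\HH(\nu|\mu),
\end{equation}
which yields concentration of $\mu^{\otimes n}$ with a variance of order $\sqrt n$. We study a property much closer to $\mathbf T_2$.

\begin{definition}
Let $\kappa\ge0$. We write $\mu\in\Tl\kappa$ if there is a constant $C$ such that, for every probability measure $\nu$ with $0<\HH=\HH(\nu|\mu)<\infty$,
\begin{equation}\label{Tlog}
W_2^2(\nu,\mu)\le C\,\HH\,\log^\kappa(e+1/\HH).
\end{equation}
\end{definition}

An equivalent form is that, for some $C,c>0$, all large $L$ and all $\nu$,
\begin{equation}\label{def}
W_2^2(\nu,\mu)\le C\big(L^\kappa\HH+e^{-cL}\big).
\end{equation}
To obtain \eqref{Tlog}, take for $L$ a large multiple of $\log(e+1/\HH)$. For the converse, treat the cases $\HH\ge e^{-L}$ and $\HH<e^{-L}$ separately.

Li and Wang \cite{LW} studied these inequalities for the path laws of variational SPDEs. They obtained $\mathbf T_2$ for monotone drifts. For locally monotone drifts, such as those of the Burgers and $2$-D Navier--Stokes equations, they obtained $\mathbf T_1$, with a constant that grows exponentially in time. This leaves the question of what holds for the quadratic cost, and in the long-time limit, once monotonicity is lost.

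For invariant measures of SPDEs, $\mathbf T_2$ was proved by Da Prato, Debussche and Goldys \cite{DDG} (through a logarithmic Sobolev inequality) and by Wu and Zhang \cite{WZ}. Shang and Zhang \cite{SZ} recently treated multiplicative space-time white noise. These works assume that the drift contracts solutions driven by the same noise. For finite-dimensional diffusions without global contraction, see Monmarch\'e \cite{Mon} and the references there. Cattiaux and Guillin \cite{CG} derived an inequality with a logarithmic loss from a Gaussian moment and a Poincar\'e inequality. We know of no result in the literature that improves on \eqref{BV} for the stationary Navier--Stokes equation with small viscosity and a fixed hypoelliptic forcing.

The aim of this paper is to show that \emph{exponential mixing can replace contraction}. Theorem \ref{main} gives $\Tl\kappa$, with an explicit $\kappa$, for every exponentially mixing invariant measure of a dissipative SPDE with subcritical locally monotone drift and bounded Lipschitz noise. Mixing is needed only for bounded Lipschitz observables. We can therefore use the theorem of Hairer and Mattingly \cite{HM} and cover the $2$-D Navier--Stokes equation on the torus at every viscosity, with four forced modes and any $\kappa>4$ (Theorem \ref{torus}). The no-slip equation is critical. For it we prove $\Tl6$ in the weaker norm of $V^*$, assuming additive $V$-valued noise and exponential mixing (Theorem \ref{noslip}). The hypotheses of Theorem \ref{main} do not imply $\mathbf T_2$ (Example \ref{spiral}). We do not decide whether the logarithm is needed for the Navier--Stokes equation itself.

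The proof compares solutions only over short times. To remove an excess mass $g\mu$ from $\mu$, we let the trajectory issued from $x$ run for an extra time proportional to $g(x)$. Every point then moves only a little, while the excess reappears at the far end of the trajectories, where it has been mixed. Routing mass along the paths of a rapidly mixing chain goes back to Sinclair \cite{Sin}, and a related principle underlies the bounds on non-reversible lifts in \cite{EL}. We combine it with the Girsanov coupling of \cite{DGW,LW}, a coupling of two speeds of the same diffusion as in Kuwada \cite{Kuw}, and a truncation of the density in the spirit of \cite{CG}.

Section 2 contains the general theorem and its proof. Section 3 treats the Navier--Stokes equation and gives two further examples.

\section{Quadratic transportation inequalities for invariant measures}

\subsection{SPDEs with locally monotone drifts}

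Let $V\subset H\subset V^*$ be a Gelfand triple, where $(H,\|\cdot\|)$ is a separable Hilbert space and $V$ is a separable reflexive Banach space compactly embedded in $H$. Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$, with its augmented filtration. Consider
\begin{equation}\label{spde}
dX_t=A(X_t)\,dt+B(X_t)\,dW_t,\qquad X_0=x\in H,
\end{equation}
with measurable $A:V\to V^*$ and $B:H\to\mathcal L_2(U;H)$. We assume that there are constants $\theta,K>0$, $\alpha,\beta\ge0$ and $\gamma\in[0,2)$ such that the following hold for $u,v,z\in V$.
\begin{itemize}
\item[{\bf(H1)}] Hemicontinuity: $\lambda\mapsto\langle A(u+\lambda v),z\rangle$ is continuous.
\item[{\bf(H2)}] Subcritical local monotonicity: with $\rho(v)=K(1+\|v\|_V)^\gamma(1+\|v\|)^\alpha$,
\[
2\langle A(u)-A(v),u-v\rangle\le-\theta\|u-v\|_V^2+\big(\rho(u)+\rho(v)\big)\|u-v\|^2 .
\]
\item[{\bf(H3)}] Dissipation: $2\langle A(v),v\rangle\le K-\theta\|v\|_V^2$.
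\item[{\bf(H4)}] Growth: $\|A(v)\|_{V^*}^2\le K(1+\|v\|_V^2)(1+\|v\|^2)^\beta$.
\item[{\bf(H5)}] For all $x,y\in H$, $\|B(x)\|_{\mathcal L_2}^2\le K$ and $\|B(x)-B(y)\|_{\mathcal L_2}^2\le K\|x-y\|^2$.
\end{itemize}
The word subcritical refers to $\gamma<2$. By \cite{RSZ}, which extends \cite{LR}, equation \eqref{spde} has a unique probabilistically strong solution with paths in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$, and it depends continuously on $x$. We write $P_t(x)$ for the law of $X_t$ and $P_t$ for the Markov semigroup.

Let $d_*(\nu,\nu')=\inf_\pi\int(1\wedge\|x-y\|)\,d\pi$, where $\pi$ runs over the couplings of $\nu$ and $\nu'$. This metric is equivalent to the bounded Lipschitz metric. Our last assumption is the following.
\begin{itemize}
\item[{\bf(H6)}] Exponential mixing: $\mu$ is an invariant probability measure and, for some $C,c>0$,
\[
\int d_*(P_t(x),\mu)\,\mu(dx)\le Ce^{-ct},\qquad t\ge0 .
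\]
\end{itemize}
Below, $C$ and $c$ are positive constants that depend only on the equation and on the constants in {\bf(H6)}. They may change from line to line. We first record some standard energy estimates.

\begin{lemma}\label{energy}
Under {\bf(H3)}--{\bf(H5)} there is $c_0>0$ such that, with $G(x)=e^{c_0\|x\|^2}$, for all $x\in H$, $t,r\ge0$ and every invariant probability measure $\mu$,
\begin{gather}
\PP_x\Big(\sup_{t\ge0}\Big[\|X_t\|^2+\frac\theta2\int_0^t\|X_\sigma\|_V^2\,d\sigma-2Kt\Big]>\|x\|^2+r\Big)\le e^{-cr},\label{E1}\\
P_tG\le e^{-t}G+C,\qquad \E_x\|X_t\|^4\le C(1+\|x\|^2)^2,\qquad \mu(G)\le C,\label{E2}\\
\E_x\int_0^t\big(1+\|A(X_\sigma)\|_{V^*}^2\big)\,d\sigma\le C\big((1+\|x\|^2)^{\beta+1}+t\big).\label{E3}
\end{gather}
\end{lemma}

\begin{proof}
It\^o's formula gives $d\|X\|^2\le(2K-\theta\|X\|_V^2)\,dt+dM$, where $M$ is a local martingale with $d\langle M\rangle\le4K\|X\|^2dt\le C\|X\|_V^2dt$. So \eqref{E1} follows from the inequality $\PP(\sup_t[M_t-\frac c2\langle M\rangle_t]>r)\le e^{-cr}$.

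For small $c_0$, the drift of $G(X)$ is at most $c_0G\,(2K-\theta\|X\|_V^2+2c_0K\|X\|^2)\le-G+C$. This proves the first bound in \eqref{E2}. It implies $\PP_x(\|X_t\|^2>\|x\|^2+r)\le Ce^{-c_0r}$, and hence the second. For the third, let $t\to\infty$ and then $n\to\infty$ in $\mu(G\wedge n)\le\mu((e^{-t}G+C)\wedge n)$.

The drift of $(1+\|X\|^2)^{\beta+1}$ is at most $C-c(1+\|X\|_V^2)(1+\|X\|^2)^\beta$. Together with {\bf(H4)} this gives \eqref{E3}.
\end{proof}

\subsection{The inequality $\mathbf T_2$ up to a logarithm}

Our main result is the following.

\begin{theorem}\label{main}
Assume {\bf(H1)}--{\bf(H6)}. Then $\mu\in\Tl\kappa$ on $(H,\|\cdot\|)$, with
\[
\kappa=2+\beta+\frac{\alpha+\gamma}{2-\gamma}.
\]
\end{theorem}

\begin{corollary}\label{conc}
Under the same assumptions there is $C$ such that, for every $n\ge1$, every $r>0$ and every $F:H^n\to\mathbb R$ that is $1$-Lipschitz for the norm $(\sum_i\|x_i\|^2)^{1/2}$,
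\[
\mu^{\otimes n}\big(F-\mu^{\otimes n}(F)\ge r\big)\le3\exp\Big(-\frac{r^2}{C\log^\kappa(en)}\Big).
\]
\end{corollary}

\begin{proof}
We follow Marton's argument \cite{Mar,Tal}. Couple the coordinates successively and use the chain rule for the entropy. Then \eqref{def} gives
\[
W_2^2(\nu,\mu^{\otimes n})\le C\big(L^\kappa\HH(\nu|\mu^{\otimes n})+ne^{-cL}\big).
\]
Take for $L$ a large multiple of $\log(en)$. If the event in the statement has probability $p>0$, let $\nu$ be $\mu^{\otimes n}$ conditioned on it. Then
$r^2\le W_2^2(\nu,\mu^{\otimes n})\le C\log^\kappa(en)\,(\log(1/p)+1)$.
\end{proof}

\subsection{A general criterion}

In this subsection $|\cdot|$ is any norm on $H$ with $|x|\le C\|x\|$. For finite positive measures $m,m'$ of equal mass, put $\T(m,m')=\inf_\pi\int|x-y|^2d\pi$, where $\pi$ has marginals $m$ and $m'$. The functional $\T$ is homogeneous of degree one, and $\sqrt\T$ satisfies the triangle inequality. Moreover,
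\begin{gather}
\T\Big(\int m_a\,\lambda(da),\int m_a'\,\lambda(da)\Big)\le\int\T(m_a,m'_a)\,\lambda(da),\label{conv}\\
\T(m,m')\le2\int|x|^2\,d|m-m'|.\label{tv}
\end{gather}
The first is the convexity of the optimal cost \cite[Theorem 4.8]{Vil}. The second is obtained by leaving $m\wedge m'$ in place.

The next lemma is the key step. We write $(g\mu)P_s=\int g(x)P_s(x)\,\mu(dx)$.

\begin{lemma}\label{shift}
Assume {\bf(H6)} and \eqref{E2}. Let $s\ge0$ and $L\ge1$, let $g:H\to[0,1]$ be measurable, and put $h(x)=Lg(x)$. Then
\[
\T\big(\mu+(g\mu)P_s,\ (1+\mu(g))\mu\big)\le2\int I(x)\,\mu(dx)+Ce^{-cL},
\]
where
\begin{equation}\label{I}
I(x)=\frac1L\int_0^{h(x)}\T\big(P_s(x),P_{s+t}(x)\big)\,dt+\frac1L\int_s^{s+L}\T\big(P_t(x),P_{t+h(x)}(x)\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Consider the occupation measure
\[
m=\frac1L\int\mu(dx)\int_s^{s+L+h(x)}P_t(x)\,dt,
\]
whose mass is $1+\mu(g)$. Cutting the time integral at $s+h(x)$ gives the first of the following identities. The second follows from the invariance of $\mu$:
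\begin{align*}
m&=\frac1L\int\mu(dx)\Big[\int_0^{h(x)}P_{s+t}(x)\,dt+\int_s^{s+L}P_{t+h(x)}(x)\,dt\Big],\\
(g\mu)P_s+\mu&=\frac1L\int\mu(dx)\Big[\int_0^{h(x)}P_{s}(x)\,dt+\int_s^{s+L}P_{t}(x)\,dt\Big].
\end{align*}
By \eqref{conv}, $\T(\mu+(g\mu)P_s,m)\le\mu(I)$.

Now cut the time integral at $s+L$ instead. By invariance,
\[
m=\mu+\frac1L\int\mu(dx)\int_{s+L}^{s+L+h(x)}P_t(x)\,dt .
\]
Replacing $P_t(x)$ by $\mu$ in this expression produces $(1+\mu(g))\mu$. Since $h\le L$,
\begin{equation}\label{far}
\T\big(m,(1+\mu(g))\mu\big)\le\frac1L\int_{s+L}^{s+2L}\int\T(P_t(x),\mu)\,\mu(dx)\,dt .
\end{equation}
The inequality $r^2\le(1\wedge r)(1+r)^2$, the Cauchy--Schwarz inequality and \eqref{E2} give
\[
\T(P_t(x),\mu)\le C(1+\|x\|^2)\,d_*(P_t(x),\mu)^{1/2}.
\]
By {\bf(H6)} and the Cauchy--Schwarz inequality again, \eqref{far} is at most $Ce^{-cL}$. The triangle inequality completes the proof.
\end{proof}

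It is enough to consider small nonnegative perturbations of $\mu$.

\begin{lemma}\label{reduce}
Let $\mu(G)<\infty$ and $\kappa\ge1$. Suppose that for all large $L$ and all measurable $g$ with $0\le g\le L^{1-\kappa}$,
\begin{equation}\label{small}
\T\big((1+g)\mu,(1+\mu(g))\mu\big)\le C\big(L^\kappa\mu(g^2)+e^{-cL}\big).
\end{equation}
Then $\mu\in\Tl\kappa$ for the norm $|\cdot|$.
\end{lemma}

\begin{proof}
We prove \eqref{def}. Write $\nu=(1+u)\mu$, so that $\mu(u)=0$ and $\HH=\mu(\phi(u))$, where $\phi(u)=(1+u)\log(1+u)-u$. For $u\ge-1$ and $y\ge0$ we have the elementary inequalities
\[
\phi(u)\ge\tfrac13\min(u^2,|u|),\qquad |u|\,y\le\phi(|u|)+e^y\le\phi(u)+e^y .
\]
The second, with $y=c_0\|x\|^2/2$, shows that for every Borel set $S$,
\begin{equation}\label{young}
\int_S\|x\|^2|u|\,d\mu\le C\HH+C\int_SG^{1/2}\,d\mu .
\end{equation}
Put $\delta=L^{1-\kappa}/4$. By \eqref{tv} and \eqref{young}, $\T(\nu,\mu)\le C(\HH+1)$. This proves \eqref{def} when $\HH\ge\delta/12$.

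Suppose that $\HH<\delta/12$, and set
\[
r=|u|\mathbf 1_{\{|u|>\delta\}},\qquad b=\mu(u\mathbf 1_{\{|u|>\delta\}}),\qquad g_\pm=2u^\pm\mathbf 1_{\{|u|\le\delta\}} .
\]
Then $|b|\le\mu(r)\le3\HH/\delta\le1/4$. Also $0\le g_\pm\le2\delta\le 1/2$, $\mu(g_\pm^2)\le12\HH$ and $\mu(g_+)+2b=\mu(g_-)$. Define the probability measures
\begin{align*}
\nu_1&=\tfrac12(1+g_+)\mu+\tfrac12(1+2b-g_-)\mu,\\
\nu_2&=\tfrac12(1+\mu(g_+))\mu+\tfrac12(1+2b-g_-)\mu
=\tfrac12(1+\mu(g_-))\mu+\tfrac12(1-g_-)\mu .
\end{align*}
Every summand is a positive measure.

We have $|\nu-\nu_1|\le(r+|b|)\mu$. Use \eqref{tv}, and apply \eqref{young} with $S=\{\|x\|^2>L\}$. This gives
\[
\T(\nu,\nu_1)\le C\big(L\mu(r)+\HH+e^{-cL}\big)\le C\big(L^\kappa\HH+e^{-cL}\big).
\]
The same bound holds for $\T(\nu_1,\nu_2)$, by \eqref{conv} and \eqref{small} with $g=g_+$. It also holds for $\T(\nu_2,\mu)$, by \eqref{small} with $g=g_-$, because $\mu=\frac12(1+g_-)\mu+\frac12(1-g_-)\mu$.
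\end{proof}

\subsection{Short-time couplings and the proof of Theorem \ref{main}}

Now take $|\cdot|=\|\cdot\|$. Let $L$ be large, and set
\[
a=\frac{\alpha+\gamma}{2-\gamma},\qquad s=L^{-a}\le1 .
\]
Suppose that $\|x\|^2\le L$. By \eqref{E1}, outside an event of probability $e^{-cL}$, both $\sup_{t\le2}\|X_t\|^2$ and $\int_0^2\|X_t\|_V^2dt$ are at most $CL$. In that case H\"older's inequality gives
$\int_0^{2s}\rho(X_t)\,dt\le CL^{(\alpha+\gamma)/2}s^{1-\gamma/2}=C$. Thus there is $C_0$, independent of $L$, such that
\begin{equation}\label{good}
\PP_x\Big(\int_0^{2s}\rho(X_t)\,dt>C_0\Big)\le e^{-cL}\qquad\text{if }\|x\|^2\le L .
\end{equation}
For the other initial points we shall use only the moment bound in \eqref{E2} and the inequality
\begin{equation}\label{tail}
1+\|x\|^2\le Ce^{-cL}G(x)\qquad\text{if }\|x\|^2>L .
\end{equation}

A path moves by about $\sqrt h$ in time $h$. The next lemma shows that, up to a negligible error, its law moves only by an amount proportional to $h$.

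\begin{lemma}\label{speed}
For $x\in H$, $t\ge s$ and $0\le h\le s$,
\[
\T\big(P_t(x),P_{t+h}(x)\big)\le C\frac{h^2}{s^2}\,\E_x\int_{t-s}^t\big(1+\|A(X_\sigma)\|_{V^*}^2\big)\,d\sigma+Ce^{-cL}G(x).
\]
\end{lemma}

\begin{proof}
By the Markov property at time $t-s$, \eqref{conv} and \eqref{E2}, it suffices to treat $t=s$. By \eqref{tail} we may assume that $\|x\|^2\le L$.

Let $\lambda=1+h/s\in[1,2]$. Let $X'$ solve \eqref{spde} with the Wiener process $(\sqrt\lambda\,W_{t/\lambda})_{t\ge0}$, and put $Y_t=X'_{\lambda t}$. Then $Y_s$ has law $P_{s+h}(x)$, and $dY=\lambda A(Y)\,dt+\sqrt\lambda B(Y)\,dW$. The difference $w=Y-X$ starts from $0$ and satisfies
\begin{align*}
dw={}&\big[\lambda(A(Y)-A(X))+(\lambda-1)A(X)\big]dt\\
&+\big[\sqrt\lambda(B(Y)-B(X))+(\sqrt\lambda-1)B(X)\big]dW .
\end{align*}
We have $2(\lambda-1)\langle A(X),w\rangle\le\theta\|w\|_V^2+\theta^{-1}(\lambda-1)^2\|A(X)\|_{V^*}^2$. Using It\^o's formula, {\bf(H2)}, {\bf(H5)} and $\rho\ge K$, we obtain
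\[
d\|w\|^2\le\|w\|^2\,dR+C(\lambda-1)^2\big(1+\|A(X)\|_{V^*}^2\big)dt+dM,
\]
where $M$ is a local martingale and
\begin{equation}\label{R}
R_t=4\int_0^t\big(\rho(X_\sigma)+\rho(Y_\sigma)\big)\,d\sigma .
\end{equation}
Localization and Fatou's lemma give
\[
\E\big[e^{-R_s}\|w_s\|^2\big]\le C\frac{h^2}{s^2}\,\E\int_0^s\big(1+\|A(X_\sigma)\|_{V^*}^2\big)\,d\sigma .
\]
This bounds $\E[\|w_s\|^2;R_s\le8C_0]$. By \eqref{good}, applied to $X$ and to $X'$, we have $\PP(R_s>8C_0)\le2e^{-cL}$. By the Cauchy--Schwarz inequality and \eqref{E2}, this event contributes at most $CLe^{-cL/2}$.
\end{proof}

Lemma \ref{speed} does not cover the times before $s$. We bridge them with the Girsanov coupling.

\begin{lemma}\label{girs}
Let $g:H\to[0,1]$ be measurable and let $\tilde g=P_sg$. Then
\[
\T\big((1+g)\mu,\ \mu+(\tilde g\mu)P_s\big)\le C\big(\mu(g^2)+e^{-cL}\big).
\]
\end{lemma}

\begin{proof}
Let $Q_x$ be the probability measure with density $(1+g)/(1+\tilde g(x))$ with respect to $P_s(x)$. Then
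\[
(1+g)\mu=\int(1+\tilde g(x))\,Q_x\,\mu(dx),\qquad \mu+(\tilde g\mu)P_s=\int(1+\tilde g(x))\,P_s(x)\,\mu(dx).
\]
By \eqref{conv} and invariance, it suffices to show that
\[
\T(Q_x,P_s(x))\le CP_s(g^2)(x)+Ce^{-cL}G(x).
\]
As before, we may assume that $\|x\|^2\le L$.

Put $d\QQ=Z\,d\PP$, where $Z=(1+g(X_s))/(1+\tilde g(x))\in[\frac12,2]$. By martingale representation and Girsanov's theorem, there is a predictable $U$-valued process $k$ such that $\widetilde W=W-\int_0^\cdot k\,dt$ is a cylindrical Wiener process under $\QQ$, and
\[
\frac12\E^\QQ\int_0^s\|k_t\|_U^2\,dt=\E[Z\log Z]\le\E(Z-1)^2\le P_s(g^2)(x).
\]
Let $Y$ solve \eqref{spde} with $\widetilde W$ in place of $W$. Under $\QQ$, the pair $(X_s,Y_s)$ is a coupling of $Q_x$ and $P_s(x)$, and $X$ solves the same equation as $Y$ with the extra drift $B(X)k$. Let $w=X-Y$ and define $R$ by \eqref{R}. Then {\bf(H2)} and {\bf(H5)} give
\[
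d\|w\|^2\le\|w\|^2\,dR+\|k\|_U^2\,dt+dM,
\]
with $M$ a local $\QQ$-martingale. Hence $\E^\QQ[e^{-R_s}\|w_s\|^2]\le2P_s(g^2)(x)$. Since $Z\le2$, \eqref{good} gives $\QQ(R_s>8C_0)\le3e^{-cL}$, and \eqref{E2} gives $\E^\QQ\|w_s\|^4\le CL^2$. We conclude as in Lemma \ref{speed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We verify \eqref{small} with $\kappa=2+\beta+a$. Let $0\le g\le L^{1-\kappa}$ and $\tilde g=P_sg$. Then $0\le\tilde g\le L^{1-\kappa}$, $\mu(\tilde g)=\mu(g)$ and $\mu(\tilde g^2)\le\mu(g^2)$. We apply Lemma \ref{shift} to $\tilde g$. Note that $h=L\tilde g(x)\le s$.

Let $\|x\|^2\le L$. By \eqref{E3}, $\E_x\int_0^{L+s}(1+\|A(X_\sigma)\|_{V^*}^2)\,d\sigma\le CL^{\beta+1}$. Lemma \ref{speed} and Fubini's theorem therefore give
\[
I(x)\le\frac CL\Big(\frac{h^3}{s^2}+\frac{h^2}{s}\Big)L^{\beta+1}+Ce^{-cL}G(x)
\le CL^{\kappa}\tilde g(x)^2+Ce^{-cL}G(x).
\]
By \eqref{E2} and \eqref{tail}, the last bound also holds when $\|x\|^2>L$. Hence
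\[
\T\big(\mu+(\tilde g\mu)P_s,(1+\mu(g))\mu\big)\le C\big(L^\kappa\mu(g^2)+e^{-cL}\big).
\]
Together with Lemma \ref{girs} this proves \eqref{small}. Lemma \ref{reduce} completes the proof.
\end{proof}

\section{Applications}

\subsection{The $2$-D Navier--Stokes equation with degenerate noise}

Let $H$ be the space of mean-zero functions in $L^2(\mathbb T^2)$, and let $V=H\cap H^1$ with $\|v\|_V=\|\nabla v\|$. Let $\K$ be the Biot--Savart operator, and let $(e_k)_{k\in\mathbb Z^2\setminus\{0\}}$ be the real Fourier basis. The vorticity equation with viscosity $\nu_0>0$ is
\begin{equation}\label{vort}
d\omega=(\nu_0\Delta\omega-\K\omega\cdot\nabla\omega+f)\,dt+\sum_{k\in\mathcal Z}q_ke_k\,dW^k .
\end{equation}
Here $\mathcal Z=-\mathcal Z$ is finite and $q_k=q_{-k}>0$. We make the following assumption.
\begin{itemize}
\item[{\bf(F)}] The set $\mathcal Z$ generates $\mathbb Z^2$ and contains two elements of different lengths, and $f\in\operatorname{span}\{e_k:k\in\mathcal Z\}$.
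\end{itemize}
For instance, one can take $\mathcal Z=\{\pm(1,0),\pm(1,1)\}$. Under {\bf(F)}, Hairer and Mattingly \cite[Theorem 1.4]{HM} proved the following for the unique invariant measure $\mu_f$. For every small $\eta>0$ there are $C,c>0$ such that, for every Fr\'echet differentiable $\varphi$,
\begin{equation}\label{HM}
|P_t\varphi(x)-\mu_f(\varphi)|\le Ce^{\eta\|x\|^2-ct}\sup_y e^{-\eta\|y\|^2}\big(|\varphi(y)|+\|D\varphi(y)\|\big).
\end{equation}

\begin{theorem}\label{torus}
Assume {\bf(F)}. For every $\nu_0>0$ and every $\kappa>4$, we have $\mu_f\in\Tl\kappa$ for the $L^2$ norm of the vorticity, that is, the $H^1$ norm of the velocity. The conclusion of Corollary \ref{conc} holds for $\mu_f$ with the same $\kappa$.
\end{theorem}

\begin{proof}
Conditions {\bf(H1)}, {\bf(H3)} and {\bf(H5)} are immediate. For $w=u-v$,
\[
\langle A(u)-A(v),w\rangle=-\nu_0\|w\|_V^2+\langle v,\K w\cdot\nabla w\rangle .
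\]
For $0<\delta<1$, the Sobolev inequality gives $\|\K w\|_{L^\infty}\le C_\delta\|w\|^{1-\delta}\|w\|_V^\delta$. So the last term is at most
\[
C_\delta\|v\|\,\|w\|^{1-\delta}\|w\|_V^{1+\delta}\le\frac{\nu_0}2\|w\|_V^2+C\|v\|^{2/(1-\delta)}\|w\|^2 .
\]
This is {\bf(H2)} with $\gamma=0$ and $\alpha=2/(1-\delta)$. Next,
$\|\K v\cdot\nabla v\|_{V^*}\le\|\K v\|_{L^4}\|v\|_{L^4}\le C\|v\|\|v\|_V$,
which gives {\bf(H4)} with $\beta=1$.

A bounded Lipschitz function on a Hilbert space is a uniform limit of $C^1$ functions with the same bounds. Hence \eqref{HM}, with $\eta\le c_0$, yields
\begin{equation}\label{mix}
d_*(P_t(x),\mu_f)\le Ce^{-ct}G(x),
\end{equation}
and {\bf(H6)} follows. Theorem \ref{main} applies with $\kappa=3+1/(1-\delta)$.
\end{proof}

For example, take $n$ independent samples of the stationary flow. The $W_2$ distance from their empirical measure to $\mu_f$ is an $n^{-1/2}$-Lipschitz function of the sample. So is the square root of each eigenvalue of their empirical covariance. These quantities therefore have sub-Gaussian fluctuations of size at most $Cn^{-1/2}\log^{\kappa/2}(en)$, whereas \eqref{BV} gives $Cn^{-1/4}$.

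Continuity of $\mu_f$ in the parameters, in a distance of $W_1$ type, was proved in \cite{HM}. Theorem \ref{torus} gives an almost Lipschitz dependence on the force in $W_2$.

\begin{corollary}
Assume {\bf(F)} and fix $\nu_0>0$. There is $C$ such that, for every $f'$ in the span of $\{e_k:k\in\mathcal Z\}$ with $0<\varepsilon:=\|f'-f\|\le1$,
\[
W_2(\mu_{f'},\mu_f)\le C\varepsilon\log^3(e+1/\varepsilon).
\]
\end{corollary}

\begin{proof}
The constants in Lemma \ref{energy} can be chosen uniformly in $f'$. Let $P_t$ be the semigroup with force $f$, and put $m=\mu_{f'}P_L$. Girsanov's theorem gives $\HH(\mu_{f'}|m)\le CL\varepsilon^2$. By \eqref{mix} there is a coupling $\pi$ of $m$ and $\mu_f$ with $\int(1\wedge\|x-y\|)\,d\pi\le Ce^{-cL}$. The integrals of $G$ under both marginals are bounded. So for a small fixed $b>0$, the Cauchy--Schwarz inequality gives $\int e^{b\|x-y\|^2}d\pi\le1+Ce^{-cL}$.

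Let $\pi'=\frac{d\mu_{f'}}{dm}(x)\,\pi$, and let $\nu$ be its second marginal. Then $\HH(\nu|\mu_f)\le\HH(\pi'|\pi)\le CL\varepsilon^2$. By the entropy inequality,
\[
b\,W_2^2(\mu_{f'},\nu)\le\HH(\pi'|\pi)+\log\int e^{b\|x-y\|^2}d\pi\le C\big(L\varepsilon^2+e^{-cL}\big).
\]
Applying \eqref{def} with $\kappa=5$ to $\nu$, we get $W_2^2(\mu_{f'},\mu_f)\le C(L^6\varepsilon^2+e^{-cL})$. Take for $L$ a large multiple of $\log(e+1/\varepsilon)$.
\end{proof}

\subsection{The no-slip boundary condition}

Let $D\subset\mathbb R^2$ be a smooth bounded domain, or the unit square as in \cite{LW}. Let $H$ and $V$ be the closures in $L^2$ and in $H_0^1$ of the smooth, compactly supported, divergence-free fields. Let $S$ be the Stokes operator, and let $N(u)$ be the Leray projection of $u\cdot\nabla u$. Consider
\begin{equation}\label{NS}
dX=A(X)\,dt+B\,dW,\qquad A(u)=-\nu_0Su-N(u)+f,
\end{equation}
where $f\in H$ and $B\in\mathcal L_2(U;V)$ is constant. This equation is well posed in $H$, and solutions starting in $V$ are continuous in $V$ with $SX\in L^2_{\rm loc}([0,\infty);H)$; see \cite{KS,LR}. Conditions {\bf(H3)}--{\bf(H5)} hold with $\beta=1$, so Lemma \ref{energy} applies. The usual estimate gives {\bf(H2)} only with $\gamma=2$. To deal with this, we let the length of the coupling interval depend on the solution.

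\begin{theorem}\label{noslip}
Let $\nu_0>0$, and let $\mu$ be an invariant measure of \eqref{NS} that satisfies {\bf(H6)}. Then $\mu\in\Tl6$ for the norm $|u|=\|u\|_{V^*}=\|S^{-1/2}u\|$.
\end{theorem}

Condition {\bf(H6)} is known to hold when the noise acts on sufficiently many of the first Stokes modes \cite{KS,Od}.

\begin{proof}
Here $\T$ refers to the norm $|\cdot|$. We use Ladyzhenskaya's inequality and the $H^2$ regularity of $S$ (see \cite{KO} for the square) in the forms
\[
\|u\|_{L^4}^2\le C\|u\|\|u\|_V,\quad \|\nabla u\|_{L^4}^2\le C\|u\|_V\|Su\|,\quad\|\nabla S^{-1}w\|_{L^4}^2\le C|w|\,\|w\| .
\]
Let $L$ be large and $0<s\le1$. Call $y\in V$ \emph{$s$-admissible} if $\|y\|^2\le L$ and $sL(L+\|y\|_V^2)\le c_1$. The small constant $c_1$ is fixed in Step 1.

\smallskip
\emph{Step 1. If $y$ is $s$-admissible and $0\le h\le s$, then}
\begin{equation}\label{adm}
\T(P_s(y),P_{s+h}(y))\le CLh^2/s+Ce^{-cL}.
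\end{equation}
We have $|\langle N(X),SX\rangle|\le C\|X\|_{L^4}\|X\|_V^{1/2}\|SX\|^{3/2}$. Hence
\[
d\|X\|_V^2\le\big(-\nu_0\|SX\|^2+C\|X\|_{L^4}^4\|X\|_V^2+C\big)dt+dM,\qquad d\langle M\rangle\le C\|SX\|^2dt .
\]
By the exponential martingale inequality and \eqref{E1}, outside an event of probability $2e^{-cL}$ we have, for $t\le2$,
\[
\|X_t\|_{L^4}^4\le CL\|X_t\|_V^2,\qquad\|X_t\|_V^2\le C(L+\|y\|_V^2)+CL\int_0^t\|X_\sigma\|_V^4\,d\sigma .
\]
If $c_1$ is small, comparison with the equation $z'=CLz^2$ shows that $\|X_t\|_V^2\le2C(L+\|y\|_V^2)$ for $t\le2s$. Thus $\int_0^{2s}\|X_t\|_{L^4}^4dt\le C$ outside that event.

Define $\lambda$, $Y$ and $w=Y-X$ as in the proof of Lemma \ref{speed}. Integration by parts gives
\begin{align*}
|\langle N(Y)-N(X),S^{-1}w\rangle|&\le C(\|X\|_{L^4}+\|Y\|_{L^4})\|w\|^{3/2}|w|^{1/2},\\
|\langle A(X),S^{-1}w\rangle|&\le C(1+\|X\|)\|w\|+\|X\|_{L^4}^2|w| .
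\end{align*}
In It\^o's formula for $|w|^2$, the viscous term is $-2\lambda\nu_0\|w\|^2$. We use it to absorb the powers of $\|w\|$, and we use $2(\lambda-1)\|X\|_{L^4}^2|w|\le(\lambda-1)^2+\|X\|_{L^4}^4|w|^2$. This gives
\[
d|w|^2\le C\big(\|X\|_{L^4}^4+\|Y\|_{L^4}^4\big)|w|^2dt+C(\lambda-1)^2(1+\|X\|^2)\,dt+dM .
\]
Since $\E\|X_t\|^2\le CL$, \eqref{adm} follows as in Lemma \ref{speed}.

For every $y\in H$ and $h\ge0$, equation \eqref{NS} also gives directly
\begin{equation}\label{crude}
\T(\delta_y,P_h(y))\le Ch+2h\,\E_y\int_0^h\|A(X_\sigma)\|_{V^*}^2\,d\sigma .
\end{equation}

\smallskip
\emph{Step 2. Choice of the interval.}
Fix $x$ with $\|x\|^2\le L$, $t\ge0$ and $0<h\le1$. Let $s_j=2^{-j}$ and $J=\{j\ge0:h\le s_j\le t\}$. Let $\tau=t-s_j$ for the first $j\in J$ such that $X_{t-s_j}$ is $s_j$-admissible, and let $\tau=t$ if there is no such $j$. Then $\tau$ is a stopping time with finitely many values. By the Markov property and \eqref{conv},
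\[
\T(P_t(x),P_{t+h}(x))\le\E_x\,\T\big(P_{t-\tau}(X_\tau),P_{t-\tau+h}(X_\tau)\big).
\]
Let $p_j$ be the probability that $X_{t-s_j}$ is not $s_j$-admissible. Markov's inequality and \eqref{E2} give
\begin{equation}\label{pj}
p_j\le Ce^{-cL}G(x)+C2^{-j}L\big(L+\E_x\|X_{t-s_j}\|_V^2\big).
\end{equation}

We use \eqref{adm} on $\{\tau<t\}$ and \eqref{crude} on $\{\tau=t\}$. If $J$ is empty, then $t<2h$, and so $h\le3h^2/(t+h)$. Otherwise, the first element of $J$ satisfies $2^j\le1+4/(t+h)$. Each later element satisfies $\PP(\tau=t-s_j)\le p_{j-1}$. The last element satisfies $\PP(\tau=t)\le p_j$ and $h\le2^{j+1}h^2$. In all cases,
\begin{align*}
\T(P_t(x),P_{t+h}(x))\le{}&CLh^2\Big(1+\frac1{t+h}+\sum_{j\in J}2^jp_j\Big)\\
&+2h\,\E_x\int_t^{t+h}\|A(X_\sigma)\|_{V^*}^2\,d\sigma+Ce^{-cL}.
\end{align*}

\smallskip
\emph{Step 3. Averaging in time.}
By \eqref{E1} and \eqref{E3},
\[
\E_x\int_0^L\|X_t\|_V^2\,dt\le CL,\qquad\E_x\int_0^{L+1}\|A(X_t)\|_{V^*}^2\,dt\le CL^2 .
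\]
Only indices $j\le\log_2(1/h)$ occur in $J$, and $\sum_{j\in J}2^j\le2/h$. So Step 2 and \eqref{pj} give
\begin{align*}
\frac1L\int_0^L\T(P_t(x),P_{t+h}(x))\,dt&\le CL^3h^2\big(1+\log(1/h)\big)+Ce^{-cL}G(x)\\
&\le CL^4h^2+Ce^{-cL}G(x).
\end{align*}
For the last inequality, treat $h\ge e^{-L}$ and $h<e^{-L}$ separately. By \eqref{crude} we also have $\frac1L\int_0^h\T(\delta_x,P_t(x))\,dt\le CLh^2$.

Now let $0\le g\le L^{-5}$, and apply Lemma \ref{shift} with $s=0$. The two bounds above, with $h=Lg(x)$, show that $I(x)\le CL^6g(x)^2+Ce^{-cL}G(x)$ when $\|x\|^2\le L$. For the other $x$ this follows from \eqref{tail}. We obtain \eqref{small} with $\kappa=6$, and Lemma \ref{reduce} applies.
\end{proof}

\subsection{Examples}

\begin{example}[Stochastic Burgers equation]
Let $H=L^2(0,1)$, $V=H_0^1(0,1)$ and $A(u)=u_{xx}+uu_x$, and let $B$ satisfy {\bf(H5)}. For $w=u-v$,
\[
\langle uu_x-vv_x,w\rangle=-\int_0^1vww_x\,dx\le C\|v\|\,\|w\|^{1/2}\|w\|_V^{3/2}.
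\]
Also $\|uu_x\|_{V^*}\le C\|u\|\|u\|_V$. Thus {\bf(H1)}--{\bf(H5)} hold with $\alpha=4$, $\beta=1$ and $\gamma=0$. Every exponentially mixing invariant measure therefore belongs to $\Tl5$ on $L^2(0,1)$.
\end{example}

\begin{example}[The logarithm is needed]\label{spiral}
Let $H=V=U=\mathbb R^2=\mathbb C$, write $x=re^{i\vartheta}$, and take
\[
A(x)=-x-ix\,r^{10}\operatorname{Im}\big(xe^{-ir^4}\big),\qquad B=\sqrt2\,\mathrm{Id}.
\]
The drift is smooth, its derivative grows polynomially, and $\langle A(x),x\rangle=-r^2$. So {\bf(H1)}--{\bf(H5)} hold. The diffusion is elliptic and $1+r^2$ is a Lyapunov function, so {\bf(H6)} holds by Harris's theorem \cite{MSH}. We show that there are measures $\nu$, with $\HH=\HH(\nu|\mu)$ arbitrarily small, such that
\begin{equation}\label{lower}
W_2^2(\nu,\mu)\ge c\,\HH\log^3(1/\HH).
\end{equation}
In particular $\mu\notin\mathbf T_2$.

Let $\varphi\in(-\pi,\pi]$ be $\vartheta-r^4$ modulo $2\pi$. The generator is $\mathcal L=\Delta-r\partial_r-r^{11}\sin\varphi\,\partial_\vartheta$. The radial process is that of an Ornstein--Uhlenbeck process, so $r$ has density $re^{-r^2/2}$ under $\mu$. For the $C^2$ function $\Phi=r^4(1-\cos\varphi)$ and large $r$, direct differentiation gives
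\[
e^{-\Phi}\mathcal Le^{\Phi}=\mathcal L\Phi+|\nabla\Phi|^2\le16r^{10}\cos\varphi-\tfrac12r^{15}\sin^2\varphi+Cr^8 .
\]
The right side is at most $-1$ unless $\cos\varphi>0$ and $\sin^2\varphi\le40r^{-5}$, and in that case $\Phi\le1$. Hence $\mathcal Le^\Phi\le-e^\Phi+C(1+r^{10})$ everywhere, and $\mu(e^\Phi)<\infty$. It follows that
\begin{equation}\label{tube}
\mu(r\ge R/2,\ |\varphi|\ge1)\le Ce^{-cR^4}.
\end{equation}

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For large $R$, put
\[
F=\chi(\varphi)\,\chi\big((r^4+\varphi-R^4)/R^2\big).
\]
This smooth function is supported in $\{|r-R|\le C/R\}$, and it satisfies $|\nabla F|\le CR^3$ and $\|D^2F\|\le CR^6$. It equals $1$ when $|\varphi|\le1$ and $|r-R|\le c/R$. On $\{|\varphi|<1\}$ the function $r^4+\varphi$ is locally a branch of $\vartheta$, so $|\nabla F|\le CR^{-3}$ there. By \eqref{tube},
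\[
v:=\operatorname{Var}_\mu(F)\asymp e^{-R^2/2},\qquad\mu(|\nabla F|^2)\le CR^{-6}v .
\]
Let $\delta=R^{-12}$ and $\nu=(1+\delta(F-\mu(F)))\mu$. Then $\HH\asymp\delta^2v$ and $\log(1/\HH)\asymp R^2$. Taylor's formula along an optimal coupling gives
\[
\delta v=\nu(F)-\mu(F)\le CR^{-3}\sqrt v\,W_2(\nu,\mu)+CR^6W_2^2(\nu,\mu).
\]
One of the two terms on the right is at least $\delta v/2$. In either case $W_2^2(\nu,\mu)\ge cR^6\delta^2v$, which is \eqref{lower}.
\end{example}

\end{document}
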